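\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Short Proof of the Zames-Falb $\alpha$-IQCs for Robust Performance Analysis of Source-Seeking Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Datar and Werner certify exponential convergence rates for vehicles seeking the minimum of a strongly convex field. Their result rests on a \textit{hard}, exponentially weighted Zames-Falb (ZF) integral quadratic constraint (IQC) with non-causal multipliers. We prove this constraint in two short steps. The unweighted inequality follows by adding two tangent inequalities on a sphere in $\mathcal{L}_2$. The weighted inequality is a positive mixture of unweighted ones, taken over time windows. The proof needs no interpolation inequality, co-coercivity, convex conjugate or loop transformation, and it produces no boundary terms. We then recover the rate certificates for linear time invariant (LTI) and linear parameter varying (LPV) vehicles, with all proofs included.
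\end{abstract}

\section{Introduction}
A vehicle that can measure the gradient of a scalar field, such as the concentration of a pollutant, can use this measurement to steer towards the source. Since the field is unknown, one wants a convergence rate that holds for a whole class of fields. Datar and Werner \cite{DW} obtain such a rate $\alpha$ from a matrix inequality, for all strongly convex fields with given curvature bounds.

Their method is that of IQCs \cite{MR}, in which the gradient map is replaced by quadratic inequalities satisfied by its input and output. An IQC is \textit{hard} if it holds on every finite horizon, and it is an $\alpha$-IQC if its integrand carries the weight $e^{2\alpha t}$.

Given a hard $\alpha$-IQC, the rate follows by integrating a dissipation inequality. The difficulty therefore lies in the IQC itself, which is \cite[Theorem 2]{DW} and Theorem \ref{thm:iqc} below. This paper gives a simpler proof of it, for the same fields, signals, rates and multipliers.

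\subsection*{Related Work}
Zames and Falb \cite{ZF} treat monotone scalar nonlinearities by combining convexity with the shift invariance of the integral. They reach slope restrictions through a loop transformation, which involves inverting a nonlinear map. See \cite{Turner} for an elementary account and \cite{SK} for gradient maps in several variables. Exponentially weighted versions appear in \cite{LRP,BLR} for discrete time and in \cite{HS} for continuous time. Non-causal multipliers are treated in \cite{Freeman,ZSC}, and \cite{DW} notes that its key lemma is covered by a statement in \cite{Freeman}.

The closest proof is that of \cite{DW}, which builds on \cite{LRP,Scherer}. It starts from the interpolation inequality for smooth convex functions (see \cite{THG}) and constructs a non-negative potential from function values and squared gradients. It then mixes a one-point and a two-point estimate with a lag-dependent coefficient, integrates, and checks the boundary terms for each sign of the lag. Recent discrete-time derivations also use such a potential \cite[Appendix A]{Miller} or weighted sums of interpolation inequalities \cite[Appendix D]{PT}. A finite-horizon proof for finitely many lags, based on the subgradient inequality, is given in \cite[Lemma 4.4]{DREAM}.

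Our proof avoids two-point estimates and the potential that goes with them. The slope restriction is handled by comparing two norms (Lemma \ref{lem:shift}), and the rate enters only afterwards, through an identity (Lemma \ref{lem:weight}). To our knowledge this derivation is new, but its tools are classical. The use of shift invariance is from \cite{ZF}. Splitting a squared norm into two convex functions is familiar from the Baillon-Haddad theorem \cite{BC}. The identity is an instance of the layer-cake formula \cite{LL}, and monotone time weights have long been used in multiplier theory \cite{FZ}. The multiplier parameterization is due to Veenman and Scherer (see \cite{VSK}), as adapted in \cite{DW}. The final dissipation argument is that of \cite{HS,DW}.

\subsection*{Outline:}
Sections \ref{sec:notation} and \ref{sec:setup} fix the notation and the model. Section \ref{sec:theory} states the IQC and the LTI certificate, Section \ref{sec:lpv} treats LPV vehicles, and Section \ref{sec:conclusions} concludes. The proofs are in the appendix.

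\section{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product and $\textnormal{cond}(X)$ for the condition number. Inequalities between symmetric matrices refer to definiteness.

For $0<m\leq L$, the class $\mathcal{S}(m,L)$ consists of the $m$-strongly convex functions $f:\mathbb{R}^d\to\mathbb{R}$ with $L$-Lipschitz gradient. For all $a,b\in\mathbb{R}^d$, these satisfy
\begin{equation}\label{eq:slope}
m\|a-b\|^2\leq(\nabla f(a)-\nabla f(b))^T(a-b)\leq L\|a-b\|^2.
\end{equation}

The space $\mathcal{L}_2$ of square-integrable maps $\mathbb{R}\to\mathbb{R}^d$ has inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|_2$. The shift $(S_\tau v)(t)=v(t-\tau)$ is an isometry of $\mathcal{L}_2$ with adjoint $S_{-\tau}$. Signals on $[0,\infty)$ that are square-integrable on bounded intervals form the space $\mathcal{L}_{2e}$. The window $v_{[\theta,T]}$ equals $v$ on $[\theta,T]$ and zero on the rest of $\mathbb{R}$, and $v_T=v_{[0,T]}$.

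\section{Problem Setup}\label{sec:setup}
The vehicle and its local controller form a system $G$, which is driven by the gradient at the vehicle's position $y(t)\in\mathbb{R}^d$:
\begin{equation}\label{eq:G}
\begin{split}
\dot\eta&=A_G\eta+B_Gu,\qquad \eta(0)=\eta_0,\\
y&=C_G\eta,\qquad u=\nabla f(y).
\end{split}
\end{equation}
The following assumption is in force throughout.

\textbf{Assumption 1:} The field $f$ belongs to $\mathcal{S}(m,L)$, and $y_*$ denotes its minimizer.

As in \cite{DW}, the vehicle has integral action, in the sense that some $\eta_*$ satisfies
\begin{equation}\label{eq:equilibrium}
A_G\eta_*=0,\qquad C_G\eta_*=y_*.
\end{equation}
The deviations $\tilde\eta=\eta-\eta_*$, $\tilde y=y-y_*$ and $\tilde u=u$ then obey the linear equations in \eqref{eq:G} together with
\begin{equation}\label{eq:delta}
\tilde u(t)=\nabla f(\tilde y(t)+y_*).
\end{equation}

\section{Theory}\label{sec:theory}
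The constraints are expressed in the signals
\begin{equation}\label{eq:pq}
p=\tilde u-m\tilde y,\qquad q=L\tilde y-\tilde u.
\end{equation}
Under \eqref{eq:delta}, $p=\nabla f_1(\tilde y)$ and $q=\nabla f_2(\tilde y)$, where
\begin{align*}
f_1(a)&=f(y_*+a)-f(y_*)-\tfrac m2\|a\|^2,\\
f_2(a)&=\tfrac L2\|a\|^2-f(y_*+a)+f(y_*).
\end{align*}
By \eqref{eq:slope}, both functions have monotone gradients and are therefore convex. Their values and gradients vanish at the origin, so
\begin{equation}\label{eq:split}
f_1,f_2\geq0,\qquad f_1(a)+f_2(a)=\tfrac{L-m}{2}\|a\|^2.
\end{equation}
Thus $\int f_1(v)+\int f_2(v)$ is constant as $v$ ranges over a sphere centered at the origin of $\mathcal{L}_2$. It keeps the same value if $v$ is shifted in only one of the two terms. This observation gives the unweighted ZF inequality.

\begin{lemma}\label{lem:shift}
If $\tilde u,\tilde y\in\mathcal{L}_2$ satisfy \eqref{eq:delta} on $\mathbb{R}$, then
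\[
\ip{p}{S_\tau q}\leq\ip{p}{q}\qquad\forall\tau\in\mathbb{R}.
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

To bring in the rate, fix $\alpha\geq0$ and $T\geq0$, and define the weighted correlation
\begin{equation}\label{eq:c}
c(\tau)=\int_{\mathbb{R}}e^{2\alpha\min\{t,t-\tau\}}p_T(t)^Tq_T(t-\tau)\,dt.
\end{equation}
Two instants of $[0,T]$ both lie in $[\theta,T]$ exactly when their minimum is at least $\theta$. For this reason $c$ is a positive mixture of unweighted correlations of windows, and Lemma \ref{lem:shift} applies to each of them.

\begin{lemma}\label{lem:weight}
If $\tilde u,\tilde y\in\mathcal{L}_{2e}$ satisfy \eqref{eq:delta}, then $c(\tau)\leq c(0)$ for all $\tau\in\mathbb{R}$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The weight in \eqref{eq:c} equals $e^{2\alpha t}\min\{1,e^{-2\alpha\tau}\}$, so this is \cite[Lemma 1]{DW}. Now let $H\in\mathbb{R}$ and an integrable function $h:\mathbb{R}\to\mathbb{R}$ satisfy
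\begin{equation}\label{eq:h}
h\geq0,\qquad\int_{\mathbb{R}}h(\tau)\,d\tau\leq H,
\end{equation}
and put
\begin{equation}\label{eq:w}
\begin{split}
w_1(t)&=\int_0^te^{-2\alpha(t-s)}h(t-s)q(s)\,ds,\\
w_2(t)&=\int_0^te^{-2\alpha(t-s)}h(s-t)p(s)\,ds.
\end{split}
\end{equation}
Integrating Lemma \ref{lem:weight} against $h$ gives the main result.

\begin{theorem}[{\cite[Theorem 2]{DW}}]\label{thm:iqc}
Let $\alpha\geq0$ and let \eqref{eq:h} hold. If $\tilde u,\tilde y\in\mathcal{L}_{2e}$ satisfy \eqref{eq:delta}, then for every $T\geq0$,
\begin{equation}\label{eq:iqc}
\int_0^Te^{2\alpha t}\left(Hp^Tq-p^Tw_1-q^Tw_2\right)dt\geq0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
If $f(y_*+a)=f(y_*-a)$ for all $a$, the proof of Lemma \ref{lem:shift} also works with $-S_{\pm\tau}$ in place of $S_{\pm\tau}$. Then $|c(\tau)|\leq c(0)$, and \eqref{eq:iqc} holds for every $h$ with $\int|h|\leq H$, regardless of sign.
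\end{remark}

For computation, $h$ is restricted to a finite-dimensional family. Fix $\lambda<0$ and an integer $\nu\geq1$. Let $A_\nu\in\mathbb{R}^{\nu\times\nu}$ have $\lambda$ on the diagonal, ones on the first subdiagonal and zeros elsewhere, and let $B_\nu$ be the first unit vector. Two row vectors $P_i=[P_{i,0}\ \cdots\ P_{i,\nu-1}]$, $i\in\{1,3\}$, determine
\begin{equation}\label{eq:hparam}
h(t)=\begin{cases}
P_1e^{-A_\nu t}B_\nu,&t<0,\\
P_3e^{A_\nu t}B_\nu,&t\geq0.
\end{cases}
\end{equation}
Let $R_\nu=\textnormal{diag}(1/0!,\dots,1/(\nu-1)!)$, and let $(\tilde A_\nu,\tilde B_\nu,\tilde C_\nu,\tilde D_\nu)$ be a minimal realization of
\begin{equation}\label{eq:basis}
\tilde\psi_\nu(s)=\frac{1}{(s-\lambda)^{\nu-1}}
\begin{bmatrix}1&s&\cdots&s^{\nu-1}\end{bmatrix}^T.
\end{equation}
Let $\mathbb{P}$ be the set of matrices
\begin{equation}\label{eq:P}
P=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad
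M=\begin{bmatrix}H&-P_3\\-P_1^T&0\end{bmatrix},
\end{equation}
for which
\begin{equation}\label{eq:mass}
H+(P_1+P_3)A_\nu^{-1}B_\nu\geq0
\end{equation}
and for which there are symmetric $\mathcal{X}_1,\mathcal{X}_3$ with
\begin{equation}\label{eq:pos}
(*)^T
\begin{bmatrix}0&\mathcal{X}_i&0\\\mathcal{X}_i&0&0\\0&0&\textnormal{diag}(P_i)\end{bmatrix}
\begin{bmatrix}I&0\\\tilde A_\nu&\tilde B_\nu\\R_\nu\tilde C_\nu&R_\nu\tilde D_\nu\end{bmatrix}\geq0.
\end{equation}
Here $(*)$ repeats the right-hand factor, and for $\nu=1$ the condition reads $P_i\geq0$. Finally, let $\tilde z$ be the output of the filter $\Psi$ of Appendix A, driven by $(\tilde y,\tilde u)$.

\begin{theorem}[{\cite[Theorem 3]{DW}}]\label{thm:param}
Let $\alpha\geq0$ and $P\in\mathbb{P}$. If $\tilde u,\tilde y\in\mathcal{L}_{2e}$ satisfy \eqref{eq:delta}, then
\[
\int_0^Te^{2\alpha t}\tilde z^T(P\otimes I_d)\tilde z\,dt\geq0\qquad\forall T\geq0.
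\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}\label{rem:basis}
Our $\mathbb{P}$ differs from the printed one in \cite{DW} in two ways. First, we allow \eqref{eq:pos} to be non-strict. Second, the first entry of \eqref{eq:basis} appears there as $1$, without the denominator. This misprint has to be corrected, since Theorem \ref{thm:param} is otherwise false (Appendix C). As in \cite{DW}, the constraints serve only to ensure \eqref{eq:h}. Theorems \ref{thm:param}--\ref{thm:lpv} hold for every $P$ of the form \eqref{eq:P} whose multiplier \eqref{eq:hparam} satisfies \eqref{eq:h}.
\end{remark}

Stack the state of $\Psi$ and $\tilde\eta$ into a vector $\xi$, and write the series connection $\Psi\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]$ as
\begin{equation}\label{eq:series}
\dot\xi=\mathcal{A}\xi+\mathcal{B}\tilde u,\qquad
\tilde z=\mathcal{C}\xi+\mathcal{D}\tilde u.
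\end{equation}

\begin{theorem}[{\cite{HS}, \cite[Theorem 4]{DW}}]\label{thm:lti}
Let $\alpha\geq0$. Suppose that $\mathcal{X}>0$ and $P\in\mathbb{P}$ satisfy
\begin{multline}\label{eq:lmi}
\begin{bmatrix}
\mathcal{A}^T\mathcal{X}+\mathcal{X}\mathcal{A}+2\alpha\mathcal{X}&\mathcal{X}\mathcal{B}\\
\mathcal{B}^T\mathcal{X}&0
\end{bmatrix}\\
+\begin{bmatrix}\mathcal{C}&\mathcal{D}\end{bmatrix}^T(P\otimes I_d)
\begin{bmatrix}\mathcal{C}&\mathcal{D}\end{bmatrix}\leq0.
\end{multline}
Then each solution of \eqref{eq:G} obeys $\|y(t)-y_*\|\leq\kappa e^{-\alpha t}$ for some $\kappa\geq0$ and all $t\geq0$.
\end{theorem}
\begin{proof}
This is Theorem \ref{thm:lpv} with a one-point parameter set.
\end{proof}

\section{Extension to LPV systems}\label{sec:lpv}
Now let the vehicle depend on a parameter $\rho(t)$ with values in a compact set $\mathcal{P}$:
\begin{equation}\label{eq:Glpv}
\begin{split}
\dot\eta&=A_G(\rho(t))\eta+B_G(\rho(t))u,\qquad\eta(0)=\eta_0,\\
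y&=C_G(\rho(t))\eta,\qquad u=\nabla f(y).
\end{split}
\end{equation}
As usual, the matrices are bounded on $\mathcal{P}$ and measurable in $t$ along $\rho$. The parameter may vary arbitrarily fast. To pass to deviation variables as in \cite{DW}, we take \eqref{eq:equilibrium} to hold with one $\eta_*$ for all parameter values. The matrices in \eqref{eq:series} are now functions of the parameter.

\begin{theorem}[{\cite[Theorem 5]{DW}}]\label{thm:lpv}
Let $\alpha\geq0$. Suppose that one pair $\mathcal{X}>0$, $P\in\mathbb{P}$ satisfies \eqref{eq:lmi} at every $\bar\rho\in\mathcal{P}$. Then each solution of \eqref{eq:Glpv} obeys $\|y(t)-y_*\|\leq\kappa e^{-\alpha t}$ for all $t\geq0$, where
\[
\kappa=\sup_{\bar\rho\in\mathcal{P}}\|C_G(\bar\rho)\|\,
\sqrt{\textnormal{cond}(\mathcal{X})}\,\|\eta_0-\eta_*\|.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}
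The hard non-causal ZF $\alpha$-IQC follows from the tangent inequality for convex functions, the Cauchy-Schwarz inequality and Fubini's theorem. The resulting rate certificates are those of \cite{DW}, where numerical examples can be found. The passage from Lemma \ref{lem:shift} to Lemma \ref{lem:weight} uses only that the nonlinearity is memoryless and maps zero to zero. It would be natural to use it to obtain weighted versions of other IQCs for static maps, such as those with full-block multipliers.

\section*{APPENDIX}
\subsection*{A. State-space realization of $\Psi$}
With $A_\nu^\alpha=A_\nu-2\alpha I$ and $p,q$ as in \eqref{eq:pq}, the filter is
\begin{equation}\label{eq:Psi}
\begin{split}
\dot x_p&=(A_\nu^\alpha\otimes I_d)x_p+(B_\nu\otimes I_d)p,\quad x_p(0)=0,\\
\dot x_q&=(A_\nu^\alpha\otimes I_d)x_q+(B_\nu\otimes I_d)q,\quad x_q(0)=0,\\
\tilde z&=\begin{bmatrix}p^T&x_p^T&q^T&x_q^T\end{bmatrix}^T.
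\end{split}
\end{equation}

\subsection*{B. Proofs}
\begin{proof}[Lemma \ref{lem:shift}]
If $\tilde y=0$, then $p=q=0$. Otherwise take any $v\in\mathcal{L}_2$ with $\|v\|_2=\|\tilde y\|_2$. The tangent inequalities of $f_1$ and $f_2$ at $\tilde y(t)$ give
\begin{align*}
&\ip{p}{v-\tilde y}+\ip{q}{S_{-\tau}v-\tilde y}\\
&\quad\leq\int_{\mathbb{R}}\big(f_1(v)-f_1(\tilde y)+f_2(S_{-\tau}v)-f_2(\tilde y)\big)\,dt\\
&\quad=\tfrac{L-m}{2}\left(\|v\|_2^2-\|\tilde y\|_2^2\right)=0.
\end{align*}
Here we used $\int f_2(S_{-\tau}v)=\int f_2(v)$ and \eqref{eq:split}, which also shows that each term is integrable. Hence
\[
\ip{p+S_\tau q}{v}\leq\ip{p+q}{\tilde y}\leq\|p+q\|_2\|\tilde y\|_2.
\]
Taking the supremum over $v$ yields $\|p+S_\tau q\|_2\leq\|p+q\|_2$. Square both sides and use $\|S_\tau q\|_2=\|q\|_2$.
\end{proof}

\begin{proof}[Lemma \ref{lem:weight}]
Insert $e^{2\alpha a}=1+\int_0^a2\alpha e^{2\alpha\theta}d\theta$ with $a=\min\{t,t-\tau\}$ into \eqref{eq:c}. Exchanging the integrals gives
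\[
c(\tau)=\ip{p_T}{S_\tau q_T}
+\int_0^T2\alpha e^{2\alpha\theta}\ip{p_{[\theta,T]}}{S_\tau q_{[\theta,T]}}\,d\theta.
\]
Since $\nabla f(y_*)=0$, each pair $\tilde u_{[\theta,T]},\tilde y_{[\theta,T]}\in\mathcal{L}_2$ satisfies \eqref{eq:delta} on $\mathbb{R}$. By Lemma \ref{lem:shift}, every inner product on the right is largest at $\tau=0$.
\end{proof}

\begin{proof}[Theorem \ref{thm:iqc}]
By \eqref{eq:w},
\begin{align*}
&\int_0^Te^{2\alpha t}\left(p^Tw_1+q^Tw_2\right)dt\\
&\quad=\int_0^T\!\!\int_0^Te^{2\alpha\min\{t,s\}}h(t-s)\,p(t)^Tq(s)\,ds\,dt\\
&\quad=\int_{\mathbb{R}}h(\tau)c(\tau)\,d\tau.
\end{align*}
The term with $w_1$ supplies the half $s<t$ of the square, and the term with $w_2$ supplies the half $s>t$. Fubini's theorem applies because the integral of the absolute value is at most $e^{2\alpha T}H\|p_T\|_2\|q_T\|_2$. Lemma \ref{lem:weight} gives $c(\tau)\leq c(0)$ and, in particular, $c(0)\geq c(T+1)=0$. By \eqref{eq:h}, the last integral is thus at most $Hc(0)=H\int_0^Te^{2\alpha t}p^Tq\,dt$.
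\end{proof}

\begin{proof}[Theorem \ref{thm:param}]
With $h$ from \eqref{eq:hparam}, solving \eqref{eq:Psi} gives $(P_3\otimes I_d)x_q=w_1$ and $(P_1\otimes I_d)x_p=w_2$. Therefore
\[
\tilde z^T(P\otimes I_d)\tilde z=2\left(Hp^Tq-p^Tw_1-q^Tw_2\right),
\]
and by Theorem \ref{thm:iqc} it remains to check \eqref{eq:h}.

Since $\int_0^\infty e^{A_\nu t}dt=-A_\nu^{-1}$, condition \eqref{eq:mass} says that $\int h\leq H$. For the sign of $h$, let $\omega\in\mathbb{R}$ and $x=(j\omega I-\tilde A_\nu)^{-1}\tilde B_\nu$, and evaluate the Hermitian form \eqref{eq:pos} at $\left[\begin{smallmatrix}x\\1\end{smallmatrix}\right]$. The terms with $\mathcal{X}_i$ cancel because $\tilde A_\nu x+\tilde B_\nu=j\omega x$. What remains is
\[
\frac{\pi_i(\omega^2)}{(\omega^2+\lambda^2)^{\nu-1}}\geq0,
\quad\text{where}\quad
\pi_i(a)=\sum_{k=0}^{\nu-1}\frac{P_{i,k}\,a^k}{(k!)^2}.
\]
Using $\int_0^\infty e^{-a}a^k\,da=k!$, we obtain for $t\geq0$
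\begin{align*}
P_ie^{A_\nu t}B_\nu&=e^{\lambda t}\sum_{k=0}^{\nu-1}\frac{P_{i,k}\,t^k}{k!}\\
&=e^{\lambda t}\int_0^\infty e^{-a}\pi_i(ta)\,da\geq0.
\end{align*}
Hence $h\geq0$.
\end{proof}

\begin{proof}[Theorem \ref{thm:lpv}]
The right-hand side of \eqref{eq:Glpv} is globally Lipschitz in $\eta$, uniformly in $t$. Solutions thus exist for all $t\geq0$, and $\tilde u,\tilde y\in\mathcal{L}_{2e}$. Evaluating \eqref{eq:lmi} at $\bar\rho=\rho(t)$ on the vector $(\xi(t),\tilde u(t))$ gives, for almost all $t$,
\[
\frac{d}{dt}\left(e^{2\alpha t}\xi^T\mathcal{X}\xi\right)
\leq-e^{2\alpha t}\tilde z^T(P\otimes I_d)\tilde z.
\]
Integrate over $[0,T]$ and apply Theorem \ref{thm:param} to get
\[
e^{2\alpha T}\xi(T)^T\mathcal{X}\xi(T)\leq\xi(0)^T\mathcal{X}\xi(0).
\]
The filter starts at rest, so $\|\xi(0)\|=\|\eta_0-\eta_*\|$ and
\[
\|\tilde\eta(T)\|\leq\|\xi(T)\|
\leq\sqrt{\textnormal{cond}(\mathcal{X})}\,\|\eta_0-\eta_*\|\,e^{-\alpha T}.
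\]
The claim follows from $\tilde y(T)=C_G(\rho(T))\tilde\eta(T)$.
\end{proof}

\subsection*{C. Example for Remark \ref{rem:basis}}
This example is not used in the proofs. For $\nu=2$ and $\lambda=-1$, the basis printed in \cite{DW} is $[1\ \ s/(s+1)]^T$. It is realized by $\tilde A_\nu=-1$, $\tilde B_\nu=1$, $\tilde C_\nu=[0\ \ {-1}]^T$ and $\tilde D_\nu=[1\ \ 1]^T$. Choose $H=2$, $P_1=P_3=[4\ \ {-3}]$ and $\mathcal{X}_1=\mathcal{X}_3=-4$. Then \eqref{eq:mass} holds, and the matrix in \eqref{eq:pos} is $\left[\begin{smallmatrix}5&-1\\-1&1\end{smallmatrix}\right]>0$. However, $h(t)=(4-3|t|)e^{-|t|}$ changes sign.

Take $\alpha=0$, $d=1$, $f(y)=y^2\in\mathcal{S}(1,3)$ and $\tilde y=\sin t$, so that $p=q=\sin t$. Both filters in \eqref{eq:w} have the transfer function $4/(s+1)-3/(s+1)^2$, whose real part at $s=j$ is $2$. The integrand in \eqref{eq:iqc} therefore has long-run mean $(2-2-2)/2=-1$, and the IQC fails for large $T$.

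\end{document}
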